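# Differentially Private Non-convex Empirical Risk Minimization at the Cost of Non-private Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the excess risk of differentially private (DP) Empirical Risk Minimization (ERM) with smooth non-convex losses, for $n$ records in dimension $d$. Published polynomial-time bounds decay like $d/\log n$, while the rate $\tilde O(d/(n\epsilon))$ has required enumerating a net.

We first show that objective perturbation is $\epsilon$-DP for all smooth Lipschitz losses, convex or not, once the ridge coefficient is also randomized. A single call to a non-private global solver then gives excess empirical risk $O(d/(n\epsilon))$. The same algorithm improves on this worst-case rate whenever the data allow it. Its error is $O((d/(n\epsilon))^2)$ under quadratic growth, and on every dataset it is bounded by a local modulus that also gives a lower bound for all private algorithms.

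We then remove the solver. For $d\ge5$, the optimal excess empirical risk with $T$ loss and gradient evaluations is $\Theta(\min\{1,\,d/(n\epsilon)+T^{-2/d}\})$, and the population risk has the additional term $\sqrt{d/n}$. No logarithmic factor is lost. We also determine the rate for $d\le3$, and up to logarithms for $d=4$.

## 1. Introduction

Models trained on sensitive records should not reveal those records, and differential privacy (Dwork et al., 2006) is the standard way to make this precise. Its price in ERM is well understood for convex losses (Bassily et al., 2014). For non-convex losses, the best accuracy and the best running time have come from different algorithms.

Wang, Chen and Xu (2019) analyzed private Langevin dynamics and bounded its excess empirical and population risks by $\tilde O(d\log(1/\delta)/(\epsilon^2\log n))$. Ganesh et al. (2023) improved this polynomial-time bound to $O(d\log\log n\sqrt{\log(1/\delta)}/(\epsilon\log(nd)))$. The exponential mechanism reaches $\tilde O(d/(n\epsilon))$, but it is run over an exponentially large net, even when the loss is easy to minimize. This raises a first question.

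**If a non-convex loss can be minimized without privacy, can it be minimized privately, at the optimal rate and at the same cost?**

A general loss comes with no efficient solver, and one can only evaluate it. This raises a second question.

**What is the smallest private excess risk attainable with a given number of evaluations?**

We answer both, under the assumptions of Wang et al. (2019).

- We give an $\epsilon$-DP algorithm that draws a random linear term and a random ridge coefficient, and then solves one non-private ERM problem (Theorem 1). It has the optimal worst-case empirical and population risks, and it attains faster rates under growth conditions without knowing them (Theorem 2). It satisfies an optimality guarantee on each dataset (Theorem 3). An inexact solver suffices for $(\epsilon,\delta)$-DP (Theorem 4).
- We determine the minimax risk for every budget $T$ of evaluations, up to a factor independent of $n,d,\epsilon,T$ when $d\ne4$ (Theorem 5). With only $T=n$ evaluations and pure DP, the term $d/\log n$ is replaced by $\exp(-2\ln n/d)$, plus statistical terms that no algorithm avoids.

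All proofs are in the Supplementary Material after the references.

## 2. Related Work

The worst-case rates $d/(n\epsilon)$ and $d/(n\epsilon)+\sqrt{d/n}$ are known up to logarithms when computation is unrestricted (Wang et al., 2019; Ganesh et al., 2023). Our contribution concerns the computation needed to reach them, and the instances on which they can be beaten.

Objective perturbation is due to Chaudhuri et al. (2011); see also Kifer et al. (2012). Their analysis uses convexity and a bound on a Jacobian determinant. Iyengar et al. (2019) handle inexact convex solvers by adding output noise, an idea we reuse. Cortild and Cartis (2026) derive $(\epsilon,\delta)$ guarantees from a random quadratic perturbation.

The work closest to Section 4 is Neel et al. (2020), which treats Lipschitz non-convex losses on discrete domains. We take from it the ideas of using one additional noise coordinate and of translating the noise. Its error grows inversely with the minimum distance between feasible points. We show that smoothness removes this dependence entirely.

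Our notion of optimality on each dataset follows Asi and Duchi (2020). Asi et al. (2021) obtain adaptation to growth for convex losses.

Section 5 uses the multilevel variance reduction of Heinrich and Sindambiwe (1999). The non-private barrier $T^{-2/d}$ is classical (Nemirovski and Yudin, 1983). Spending more samples only on surviving candidates, to avoid a logarithm, is familiar from best-arm identification (Even-Dar et al., 2006). Our statistical lower bounds reduce from selection, as in Ganesh et al. (2023); see also Steinke and Ullman (2017).

## 3. Preliminaries

Two datasets of size $n$ are neighbors if they differ in one record. We write $B_R$ for the Euclidean ball of radius $R$ about the origin, and assume $0<\epsilon\le1$.

**Definition 1.** An algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP if $\Pr(\mathcal A(D)\in S)\le e^\epsilon\Pr(\mathcal A(D')\in S)+\delta$ for all neighbors $D,D'$ and events $S$. It is $\epsilon$-DP if $\delta=0$.

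Iterating the definition gives *group privacy*: datasets differing in $k$ records satisfy the inequality with parameters $(k\epsilon,ke^{k\epsilon}\delta)$.

**Problem Setting.** For a loss $\ell$, a data-independent regularizer $r$ and a domain $\mathcal C\subseteq\mathbb R^d$, put
$$F_D(w)=\frac1n\sum_{i=1}^n\ell(w,z_i)+r(w),\qquad F_{\mathcal P}(w)=\mathbb E_{z\sim\mathcal P}\,\ell(w,z)+r(w).$$
Let $e_D(w)=F_D(w)-\min_{\mathcal C}F_D$, and define $e_{\mathcal P}$ likewise. Their expectations at the output are the excess empirical risk $\mathrm{Err}_D$ and the excess population risk $\mathrm{Err}_{\mathcal P}$. For the latter, $D\sim\mathcal P^n$. A function is $M$-smooth if its gradient is $M$-Lipschitz.

**Assumption 1.** $\mathcal C=\mathbb R^d$ and $r(w)=\frac\lambda2\|w\|^2$ with $\lambda>0$. Each $\ell(\cdot,z)$ is $L$-Lipschitz and $M$-smooth.

This is the setting of Wang et al. (2019). They also assume twice differentiability and an upper bound on $\ell(0,z)$. Our upper bounds need neither, and our hard instances satisfy both.

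## 4. Excess Risk with One Non-private Solve

Under Assumption 1, all minimizers of $F_D$ and $F_{\mathcal P}$ lie in $B_{L/\lambda}$. Restricting to that ball makes it a special case of the following.

**Assumption 2.** $\mathcal C$ is a nonempty compact subset of $B_R$, not necessarily convex, and $r$ is continuous. Each $\ell(\cdot,z)$ is $L$-Lipschitz and $M$-smooth on $B_R$. We write $G=L+MR$.

**Algorithm 1: Random-Ridge Objective Perturbation**

1. Set $\beta=n\epsilon/(4G)$.
2. Draw $(\theta,s)\in\mathbb R^d\times[0,\infty)$ with density proportional to $\exp(-\beta(\|\theta\|+Rs))$.
3. Return $\hat w=\arg\min_{w\in\mathcal C}\ F_D(w)+\langle\theta,w\rangle+\frac s2\|w\|^2$.

Around any point, replacing one record changes $F_D$ by an affine function plus a quadratically bounded remainder. A shift of $\theta$ cancels the linear part, and an increase of $s$ dominates the remainder on the whole domain. A global minimizer therefore stays a global minimizer.

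**Theorem 1.** Under Assumption 2, the minimizer in Algorithm 1 is almost surely unique, and the algorithm is $\epsilon$-DP.

We say that $F$ has *$(\mu,p)$-growth* if $F(w)-\min_{\mathcal C}F\ge\mu\,\mathrm{dist}(w,\arg\min_{\mathcal C}F)^p$ on $\mathcal C$. This permits many global minimizers and spurious local minima.

**Theorem 2.** Let $\tau_D=Gd/(n\epsilon)$ and $\tau_{\mathcal P}=\tau_D+G\sqrt{d/n}$. Under Assumption 2, Algorithm 1 satisfies the following with an absolute constant $C$.

1. $\mathrm{Err}_D\le16R\tau_D$ and $\mathrm{Err}_{\mathcal P}\le CR\tau_{\mathcal P}$.
2. If $F_D$ has $(\mu,p)$-growth with $p\ge2$, then $\mathrm{Err}_D\le C(\tau_D^p/\mu)^{1/(p-1)}$. If $F_{\mathcal P}$ has it, then $\mathrm{Err}_{\mathcal P}\le C(\tau_{\mathcal P}^p/\mu)^{1/(p-1)}$.
3. For every fixed problem, distribution and $\epsilon$, we have $\mathrm{Err}_{\mathcal P}=o(n^{-1/2})$ as $n\to\infty$.

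**Remark 1.** Part 1 is minimax optimal when $L$ and $M>\lambda$ are constants, by Theorem 5. For $p=2$, the empirical bound in part 2 has the order $d^2/(n\epsilon)^2$ that is optimal under pure DP for strongly convex losses (Bassily et al., 2014). Neither the algorithm nor its privacy depends on the growth condition.

The adaptation extends to every dataset. Identify records with their loss functions, and let $\mathcal H$ be the class of $2G$-Lipschitz, $(2G/R)$-smooth functions on $B_R$. Define
$$\omega_D(k)=\sup_{D'}\ \min_{w\in\mathcal C}\,\big[e_D(w)+e_{D'}(w)\big],$$
where $D'\in\mathcal H^n$ differs from $D$ in at most $k$ records. This is the error forced on an algorithm that cannot distinguish $D$ from nearby datasets.

**Theorem 3.** Under Assumption 2, the following hold for every $D$.

1. Let $t>0$ and $k=\lceil16(d+1+t)/\epsilon\rceil\le n$. With probability at least $1-e^{-t}$, Algorithm 1 has $e_D(\hat w)\le\omega_D(k)$.
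2. Let $\mathcal A$ be any $(\epsilon,\delta)$-DP algorithm on $\mathcal H^n$ with $\delta\le\epsilon/10$, possibly designed for this $D$. Its worst excess empirical risk over datasets within $\lfloor1/\epsilon\rfloor$ records of $D$ is at least $\omega_D(\lfloor1/\epsilon\rfloor)/25$.

The two radii differ by a factor of order $d$. This is unavoidable in general, since $\omega_D(k)=O(GRk/n)$ while the minimax risk has order $d/(n\epsilon)$.

Exact minimization can be relaxed.

**Theorem 4.** Under Assumption 2, let $\mathcal C=B_R$, let the objectives be $L'$-Lipschitz, and let $0<\delta<1$. Suppose that on every input, with probability at least $1-\delta/12$, a solver returns $\tilde w\in B_R$ whose value in step 3 is within
$$\eta=\frac{GR\,\delta^3}{2000\,d\,n^5}$$
of the minimum. Add $\mathcal N(0,\frac{R^2}{dn^4}I)$ noise to $\tilde w$ and project onto $B_R$. The result is $(\epsilon,\delta)$-DP, and its excess risks exceed those of Algorithm 1 by at most $L'R(n^{-2}+\delta)$.

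**Remark 2.** Whenever step 3 can be solved in time $\mathrm{poly}(n,d,1/\eta)$, these bounds are therefore attained in polynomial time for inverse-polynomial $\delta$. Indefinite quadratic losses are one example, since step 3 is then a trust-region subproblem. The solver's guarantee must hold on all datasets. No efficient solver exists for general losses, which is the subject of the next section.

## 5. Excess Risk with a Budget of Evaluations

We return to Assumption 1. A *query* $(i,w)$ returns $\ell(w,z_i)$ and $\nabla\ell(w,z_i)$. An algorithm has *budget* $T\ge1$ if it accesses the data only through queries, and makes at most $T$ of them in expectation on every dataset. Privacy refers to its output.

Let $\mathcal R_{\rm emp}$ and $\mathcal R_{\rm pop}$ be the minimax excess risks over $(\epsilon,\delta)$-DP algorithms with budget $T$. Define
$$\Psi=\max_{1\le m\le\min\{n,T\}}\frac{(m/T)^{2/d}}{\sqrt m}
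=\begin{cases}T^{-2/d},&d\ge4,\\ T^{-1/2},&d\le3,\ T\le n,\\ n^{-1/2}(n/T)^{2/d},&d\le3,\ T>n.\end{cases}$$

**Theorem 5.** Suppose Assumption 1 holds with $\kappa=M/\lambda>1$, and let $0\le\delta\le10^{-6}\epsilon$. For all $n,T$ and all $d\ne4$,
$$\mathcal R_{\rm emp}\asymp\frac{L^2}{\lambda}\min\Big\{1,\frac d{n\epsilon}+\Psi\Big\},\qquad
\mathcal R_{\rm pop}\asymp\frac{L^2}{\lambda}\min\Big\{1,\sqrt{\frac dn}+\frac d{n\epsilon}+\Psi\Big\}.$$
The constants depend only on $\kappa$, and the upper bounds hold with $\delta=0$. For $d=4$ the lower bounds are unchanged, and the upper bounds hold with $\Psi\log^5(2T)$ in place of $\Psi$.

If $\kappa\le1$, the objective is convex.

**Remark 3.** With $T=n$ and $d\neq4$, the population risk is
$$O\Big(\sqrt{d/n}+d/(n\epsilon)+n^{-2/d}\Big).$$
In terms of $x=d/\ln n$, the earlier polynomial-time bounds have order at least $x$, while the last term here is $e^{-2/x}$.

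For comparison, evaluating a net of spacing $\sqrt\alpha$ on about $\alpha^{-2}$ sampled records takes about $\alpha^{-d/2}\cdot\alpha^{-2}$ queries. Theorem 5 replaces this product by a maximum.

**Remark 4.** Theorem 3 of Wang et al. (2019) states a rate $n^{-\tau}$ for fixed $d$, in the limit of many iterations. Our lower bound shows that $n^c$ queries permit only $\tau\le2c/d$. Thus $c$ and $\tau>0$ cannot both be independent of $d$.

We now describe the algorithm. Rescale $w$ and the objective so that $L=\lambda=1$, and fix a target accuracy $\alpha\in(0,1]$.

**The tree.** Let $h_k=2^{-k}$ and $\varphi_k=\kappa4^{-k}$, and let $K$ be the least $k$ with $\varphi_k\le\alpha$. For $0\le k\le K$, let $V_k$ consist of the cubes of the grid of side $h_k/\sqrt d$ that meet $B_1$. A cube $v\in V_k$ has center $c_v$, diameter $h_k$ and at most $2^d$ children. A *leaf* is the center $w$ of a cube in $V_K$, and $v_k(w)$ is its ancestor in $V_k$.

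Let $A_v(\cdot,z)$ be the first-order Taylor polynomial of $\ell(\cdot,z)$ at $c_v$. Put $f_v(w)=\frac12(1,(w-c_v)/h_k)$, which has norm at most one on $v$. Define $\Delta_v(z)\in\mathbb R^{d+1}$ by
$$\langle\Delta_v(z),f_v(w)\rangle=A_v(w,z)-A_{\mathrm{parent}(v)}(w,z).$$
At level zero, the subtracted term is $\ell(0,z)$. Computing $\Delta_v(z)$ takes two queries.

**The parameters.** Let $Q_k=2^{kd}\min\{n,\varphi_k^2/\alpha^2\}$, and let $k^*$ maximize $Q_k$ over $0\le k\le K$. Put
$$u_k=1+|k-k^*|,\qquad\nu_k=\min\{k+1,u_k\},\qquad J_k=\min\{j\ge0:2^j\nu_k\ge k+1\}.$$
For each *round* $0\le j\le J_k$, put
$$b_{k,j}=\frac{\alpha}{2^j\nu_k^2},\qquad
m_{k,j}=\Big\lceil\frac{10^4d\,2^j\nu_k\varphi_k^2}{b_{k,j}^2}\Big\rceil,\qquad
\beta_{k,j}=\frac{40d(k+1)}{b_{k,j}}.$$

**The scores.** All of the following draws are independent. For each $(k,j)$, draw a batch of $m_{k,j}$ records from $D$ with replacement, shared by all $v\in V_k$. Let $Y_{v,j}$ be the batch mean of $\Delta_v$ plus a noise vector $\xi_{v,j}$ with density proportional to $e^{-\beta_{k,j}\|\xi\|}$. Let $\zeta_v$ be Laplace noise of scale $1/\beta_{k,0}$. Writing $v_k=v_k(w)$, define
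$$S_j(w)=r(w)+\sum_{k=0}^K\Big[\zeta_{v_k}+\max_{i\le\min\{j,J_k\}}\big(\langle Y_{v_k,i},f_{v_k}(w)\rangle+3b_{k,i}\big)\Big].$$
Let $J=\max_kJ_k$ and $S=S_J$.

**Algorithm 2: Lazy Noisy Minimum**

1. Give each leaf the counter $j(w)=0$.
2. Select the leaf $w$ with the smallest $S_{j(w)}(w)$.
3. If $j(w)=J$, return $w$. Otherwise increase $j(w)$ by one and go to step 2.

Each $Y_{v,j}$ is computed when first needed and then stored. A record repeated in a batch is queried only once for that computation.

Since $S_j\le S$, the algorithm returns the exact minimizer of $S$. The offsets $3b_{k,i}$ decrease with $i$, so late rounds rarely affect a score. They guarantee accuracy over all leaves, yet seldom have to be computed.

# Supplementary Material

## A. Proofs for Section 4

Write $\psi(w)=\langle\theta,w\rangle+\frac s2\|w\|^2$ and $\tau=\|\theta\|+Rs$. On $B_R$, the function $\psi$ is $\tau$-Lipschitz and $(\tau/R)$-smooth. The variable $X=\beta\tau$ has the $\mathrm{Gamma}(d+1,1)$ law, so
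$$\mathbb EX=d+1,\qquad\mathbb EX^2=(d+1)(d+2),\qquad\Pr(X>x)\le2^{d+1}e^{-x/2}.\tag{1}$$

### A.1. Proof of Theorem 1

For fixed $s$, the optimal value is a finite concave function of $\theta$, and every minimizer is a supergradient of it. A finite concave function is differentiable almost everywhere, which proves uniqueness.

**Finite domains.** Let $D,D'$ be neighbors and $g=F_{D'}-F_D$. This function is $(2L/n)$-Lipschitz and $(2M/n)$-smooth. Fix $w\in\mathcal C$, and let $E_w(D)$ be the set of pairs $(\theta,s)$ for which $w$ minimizes $F_D+\psi$. Consider the translation
$$\theta'=\theta-\nabla g(w)-\frac{2M}nw,\qquad s'=s+\frac{2M}n,$$
and let $\psi'$ be the corresponding perturbation. For every $v\in\mathcal C$,
$$\begin{aligned}(F_{D'}+\psi')(v)-(F_{D'}+\psi')(w)
={}&(F_D+\psi)(v)-(F_D+\psi)(w)\\
&+g(v)-g(w)-\langle\nabla g(w),v-w\rangle+\tfrac Mn\|v-w\|^2.\end{aligned}$$
The second line is nonnegative by smoothness. Hence the translation maps $E_w(D)$ into $E_w(D')$.

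It preserves Lebesgue measure, keeps $s\ge0$, and increases $\|\theta\|+Rs$ by at most $2G/n+2MR/n\le4G/n$. Therefore
$$\Pr(E_w(D'))\ge e^{-4G\beta/n}\Pr(E_w(D))=e^{-\epsilon}\Pr(E_w(D)).$$
By uniqueness, these are the probabilities of returning $w$.

**Compact domains.** Choose increasing finite sets $\mathcal C_k\subseteq\mathcal C$ with dense union, and use the same noise for all of them. By continuity, every limit point of the minimizers $\hat w_k$ over $\mathcal C_k$ is a minimizer over $\mathcal C$. Thus $\hat w_k\to\hat w$ almost surely.

For continuous $f\ge0$, the inequality $\mathbb Ef(\hat w_k(D))\le e^\epsilon\mathbb Ef(\hat w_k(D'))$ passes to the limit by bounded convergence. Regularity of Borel measures extends it to all Borel events. ∎

### A.2. Proof of Theorem 2

Let $U=\sup_{w\in B_R}\|\nabla(F_D-F_{\mathcal P})(w)\|$. We first show that
$$\mathbb EU^2\le CG^2d/n.\tag{2}$$
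The variable $U$ is the supremum of the centered process $\langle u,\nabla(F_D-F_{\mathcal P})(Rx)\rangle$ over $(x,u)\in B_1\times B_1$. The process vanishes at $u=0$. By Hoeffding's inequality, its increments are sub-Gaussian with scale $CG/\sqrt n$ times Euclidean distance.

Dudley's tail bound (Vershynin, 2018, Theorem 8.1.6) now gives, with probability at least $1-2e^{-t^2}$,
$$U\le\frac{CG}{\sqrt n}\Big(\int_0^3\sqrt{\log N(y)}\,dy+t\Big),$$
where $N(y)\le(C/y)^{2d}$ is the covering number of the index set. Integrating the tail gives (2).

Let $W_D$ and $W_{\mathcal P}$ be the sets of minimizers. Comparing $\hat w$ with a nearest point of each set gives
$$e_D(\hat w)\le\tau\,\mathrm{dist}(\hat w,W_D),\qquad
e_{\mathcal P}(\hat w)\le(\tau+U)\,\mathrm{dist}(\hat w,W_{\mathcal P}).\tag{3}$$
Distances are at most $2R$, so (1) and (2) give part 1.

Under growth, (3) gives $e_D\le\tau(e_D/\mu)^{1/p}$, that is, $e_D\le(\tau^p/\mu)^{1/(p-1)}$. Since $p/(p-1)\le2$, Jensen's inequality and (1) bound the expectation. The population case is identical with $\tau+U$ in place of $\tau$. This proves part 2.

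For part 3, part 1 shows that $e_{\mathcal P}(\hat w)\to0$ in probability. By compactness and continuity, $\mathrm{dist}(\hat w,W_{\mathcal P})\to0$ in probability, and hence in $L^2$. Also $\mathbb E(\tau+U)^2=O(1/n)$. Apply the Cauchy–Schwarz inequality to (3). ∎

### A.3. Proof of Theorem 3

By (1), with probability at least $1-e^{-t}$ we have $\tau\le2(d+1+t)/\beta$, and so $2n\tau/k\le G$. On this event, add $(2n/k)\psi$ to each of the first $k$ losses. The resulting dataset $D'$ lies in $\mathcal H^n$ and has $F_{D'}=F_D+2\psi$. For every $w\in\mathcal C$,
$$\begin{aligned}e_D(w)+e_{D'}(w)&=2(F_D+\psi)(w)-\min F_D-\min(F_D+2\psi)\\
&\ge2(F_D+\psi)(\hat w)-\min F_D-(F_D+2\psi)(\hat w)=e_D(\hat w).\end{aligned}$$
This proves part 1.

For part 2, fix $D'$ within $\lfloor1/\epsilon\rfloor$ records of $D$. Let $m=\min_w[e_D(w)+e_{D'}(w)]$ and $S=\{w:e_D(w)<m/2\}$.

If $\Pr(\mathcal A(D)\in S)\le1/2$, the risk on $D$ is at least $m/4$. Otherwise group privacy gives
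$$\Pr(\mathcal A(D')\in S)\ge(1/2-e/10)/e>0.08.$$
Since $e_{D'}\ge m/2$ on $S$, the risk on $D'$ is at least $m/25$. Take the supremum over $D'$. ∎

### A.4. Proof of Theorem 4

We first show that the noise isolates the minimizer. For any $\mu>0$, with probability at least $e^{-2\beta R\mu}$,
$$(F_D+\psi)(v)-(F_D+\psi)(\hat w)\ge\tfrac\mu2\|v-\hat w\|^2\quad\text{for all }v\in\mathcal C.\tag{4}$$

On a finite domain, translate $E_w(D)$ by $(-\mu w,\mu)$. This adds $\frac\mu2\|v-w\|^2$ and a constant to the objective. On the translated set, $w$ is the unique minimizer and (4) holds. These sets are disjoint for different $w$, and each has probability at least $e^{-2\beta R\mu}\Pr(E_w(D))$. Summing over $w$ proves the claim.

For a compact domain, use the sets $\mathcal C_k$ of Section A.1. With probability at least $e^{-2\beta R\mu}$, inequality (4) holds on $\mathcal C_k$ for infinitely many $k$. It then passes to the limit.

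Take $\mu=\delta/(24\beta R)$ and $\sigma^2=R^2/(dn^4)$. Except with probability $\delta/6$, the solver succeeds and (4) holds. In that case
$$\|\tilde w-\hat w\|^2\le2\eta/\mu\le(\sigma\delta/12)^2.$$
Two Gaussians with covariance $\sigma^2I$ and means at distance $\rho$ have total variation distance at most $\rho/\sigma$. The output is thus within total variation $\delta/4$ of the one obtained by using $\hat w$ in place of $\tilde w$.

The latter is $\epsilon$-DP by post-processing. The actual output is therefore $(\epsilon,(1+e^\epsilon)\delta/4)$-DP, and $1+e^\epsilon<4$. The Gaussian noise adds at most $L'\sigma\sqrt d=L'R/n^2$ to either risk, and the total variation error adds at most $L'R\delta/2$. ∎

## B. Proof of the Upper Bounds in Theorem 5

From now on, constants may depend on $\kappa$. We use the following facts for $k\le K$:
$$\varphi_k\ge\alpha/4,\qquad k+1\le2^{J_k}\nu_k\le2(k+1),\qquad\sum_k\nu_k^{-2}\le5,\qquad|V_k|\le9^d2^{kd}.$$
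The last holds because the cubes lie in $B_2$, whose volume is at most $2^d(2\pi e/d)^{d/2}$.

We also have $\|\Delta_v(z)\|\le5\varphi_k$ for $v\in V_k$. Indeed, this norm is at most twice the largest absolute value of the corresponding affine function on the ball of radius $h_k$ about $c_v$. At level zero that value is at most $5/2$. At other levels, Taylor's theorem bounds it by $\frac\kappa2(h_k^2+(3h_k/2)^2)$.

Let $\bar\Delta_v$ be the mean of $\Delta_v$ over $D$. For a leaf $w$, telescoping gives
$$r(w)+\sum_k\langle\bar\Delta_{v_k},f_{v_k}(w)\rangle=F_D(w)-F_D(0).\tag{5}$$

Put $X_{v,j}=\|Y_{v,j}-\bar\Delta_v\|$. For $v\in V_k$ and $t\ge1$,
$$\Pr(X_{v,j}>tb_{k,j})\le2\exp(-4d\,2^j\nu_kt).\tag{6}$$
To see this, note that the sampling error has expected norm at most $5\varphi_k/\sqrt{m_{k,j}}\le b_{k,j}/4$. By the bounded differences inequality, its norm exceeds $tb_{k,j}/2$ with probability at most $\exp(-m_{k,j}t^2b_{k,j}^2/(800\varphi_k^2))$. By the Gamma tail in (1), $\|\xi_{v,j}\|$ exceeds $tb_{k,j}/2$ with probability at most $e^{-8d(k+1)t}$. Adding the two bounds gives (6).

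Each leaf has its own continuous noise, so $S$ almost surely has a unique minimizer $\hat w$.

**Lemma 1 (Accuracy).** $\mathrm{Err}_D\le66\alpha$ and $\mathrm{Err}_{\mathcal P}\le66\alpha+C\sqrt{d/n}$.

*Proof.* Let $w^\circ$ be a leaf whose cube contains a minimizer of $F_D$. The gradient vanishes at that minimizer, so $e_D(w^\circ)\le(\kappa+1)h_K^2/8\le\alpha$.

Bound $S(\hat w)$ from below using the last round at each level. Together with $S(\hat w)\le S(w^\circ)$ and (5), this gives
$$F_D(\hat w)-F_D(w^\circ)\le\sum_k\Big[2\max_{v\in V_k}|\zeta_v|+\max_{v\in V_k}X_{v,J_k}+\sum_jX_{v_k(w^\circ),j}+3b_{k,0}\Big].$$
Since $|V_k|\le e^{2.2d(k+1)}$, a union bound and integration of the tails show that each maximum has expectation at most $2b_{k,0}$. Also $\mathbb EX_{v,j}\le2b_{k,j}$. The right side therefore has expectation at most $13\sum_kb_{k,0}\le65\alpha$.

All leaves lie in $B_2$, so (2) with $R=2$ gives the population bound. ∎

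**Lemma 2 (Privacy).** Algorithm 2 is $(C_1d/(n\alpha))$-DP for a constant $C_1$.

*Proof.* First condition on all batches, and change the record in one position of batch $(k,j)$. Each mean from that batch moves by at most $\sigma=10\varphi_k/m_{k,j}$.

Fix a leaf $w$ and let $v=v_k(w)$. Translate $\xi_{v,j}$ to cancel the change at $v$, and decrease $\zeta_v$ by $\sigma$. Every leaf below $v$ now has its score lowered by exactly $\sigma$. Every other score falls by at most $\sigma$. So if $w$ was the minimizer, it remains so.

The conditional probability of returning $w$ thus changes by a factor of at most $e^{a_{k,j}}$, where
$$a_{k,j}=2\beta_{k,j}\sigma=\frac{800d(k+1)\varphi_k}{b_{k,j}m_{k,j}}\le\frac{k+1}3.$$
The inequality uses $b_{k,j}\le\alpha\le4\varphi_k$.

Now let $D,D'$ be neighbors, and switch the batch positions one at a time from sampling $D$ to sampling $D'$. At one such step, let $p(z)$ be the probability of returning $w$ when that position holds $z$. We have shown that $\sup p\le e^{a_{k,j}}\inf p$. The averages of $p$ over $D$ and $D'$ differ by at most $(\sup p-\inf p)/n$, so their ratio is at most $1+(e^{a_{k,j}}-1)/n$.

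The total privacy loss is therefore at most
$$\frac1n\sum_{k,j}m_{k,j}a_{k,j}e^{a_{k,j}}
\le\frac{Cd}{n\alpha}\sum_{k\ge0}(k+1)^4\,4^{-k}e^{(k+1)/3}\le\frac{C_1d}{n\alpha}.\qquad∎$$

**Lemma 3 (Queries).** The expected number of queries is at most $Cd\,9^d\sum_ku_k^8Q_k$.

*Proof.* Call $(v,i)$ *bad* if $X_{v,i}>b_{k,i}$, where $v\in V_k$. Suppose no round $i\ge j$ at $v$ is bad. Relative to $\langle\bar\Delta_v,f_v(w)\rangle$, the term of round $j$ is then at least $2b_{k,j}$, and each later term is at most $4b_{k,i}\le2b_{k,j}$. So later rounds do not change the maximum at $v$.

If a leaf $w\ne\hat w$ is selected with counter $j$, then $S_j(w)\le S(\hat w)<S(w)$. Hence it has an ancestor, at some level $l$ with $J_l>j$, that is bad in a round $i\ge j$. Note that $J_l\ge1$ implies $\nu_l=u_l$.

Fix $v\in V_k$. At level $l$, at most $2^{d(u_k+u_l)}$ cubes are ancestors or descendants of $v$, or equal to it. By (6), the probability that $Y_{v,j+1}$ is needed for a leaf other than $\hat w$ is at most
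$$\sum_l2^{d(u_k+u_l)}\cdot3e^{-4d2^ju_l}\le7\cdot2^{du_k}e^{-3d2^j}.$$
Here we used that $u_l$ takes each positive integer value at most twice. When $2^j\ge u_k$, the bound is at most $7e^{-2^{j+1}}$.

Consequently, the expected sum of $8^j$ over the rounds computed at $v$, either initially or for such leaves, is at most $Cu_k^3$. The leaf $\hat w$ adds at most $\sum_{j\le J_k}8^j\le C(k+1)^3\le C'2^{kd}$ to this sum, at a single cube of level $k$.

Computing $Y_{v,j}$ takes at most
$$2\min\{n,m_{k,j}\}\le Cd\,8^ju_k^5\,Q_k2^{-kd}$$
queries. Summing over $v\in V_k$ and over $k$ proves the lemma. ∎

**Choice of $\alpha$.** As a function of $k$, $\log_2Q_k$ is concave and piecewise linear with slopes $d$ and $d-4$. For $d\ne4$, both slopes have absolute value at least one, so $Q_k\le2^{2-u_k}Q_{k^*}$. Lemma 3 then gives a budget of $\Gamma^dQ_{k^*}$ for a constant $\Gamma\ge1$.

For $d=4$ and $\alpha\ge\Psi$, we have $K\le C\log(2T)$ and $\sum_ku_k^8\le(K+1)^9$. The same budget then holds with $\Gamma=C\log^{9/4}(2T)$.

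Set
$$\alpha=\max\{5\kappa\Gamma^2\Psi,\ C_1d/(n\epsilon)\}.$$
If $\alpha>1$, return the origin, whose excess risk is at most $1/2$. Otherwise Lemmas 1 and 2 give accuracy and privacy, and it remains to show that $\Gamma^dQ_k\le T$ for every $k$.

Suppose this fails at $k$, and let $m=\max\{1,\min\{n,\varphi_k^2/\alpha^2\}\}$. Then $\sqrt m\le4\varphi_k/\alpha$ and $h_k<\Gamma(m/T)^{1/d}$.

- If $m\le T$, then $\varphi_k\le\kappa\Gamma^2\sqrt m\,\Psi$, so $\alpha\le4\kappa\Gamma^2\Psi$.
- If $m>T$, then $T<n$ and $\alpha\le4\kappa/\sqrt T\le4\kappa\Psi$.

Both cases contradict the choice of $\alpha$. ∎

## C. Proof of the Lower Bounds in Theorem 5

### C.1. A smooth selection problem

Let $H(0)=H'(0)=0$. Let $H''$ equal $1$ on $[0,\frac14]$, decrease linearly to $0$ at $\frac12$, and vanish afterwards. Then $-H(\|w\|)$ is twice continuously differentiable, $\frac38$-Lipschitz and $1$-smooth. Moreover, $r(w)-H(\|w\|)$ is nonnegative and vanishes on $B_{1/4}$.

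Given $N\ge2$, put $h=N^{-1/d}/16$. By a volume argument, $B_{1/8}$ contains points $y_1,\dots,y_N$ at pairwise distance at least $2h$. The function $\chi(x)=(1-\|x\|^2)_+^3$ is twice continuously differentiable, $2$-Lipschitz and $6$-smooth. For $z\in\{0,1\}^N$, define
$$\ell(w,z)=-H(\|w\|)-a\sum_{j=1}^Nz_j\,\chi\Big(\frac{w-y_j}h\Big),\qquad a=\frac{\min\{1,\kappa-1\}\,h^2}6.$$
The bumps are nonzero on disjoint open balls, so this loss satisfies Assumption 1. Each query depends on at most one bit of one record.

Let $\iota(w)$ be the index of the ball containing $w$, or $1$ if there is none. If the records have mean vector $p$, the excess risk at $w$ is at least
$$a\big(\max_jp_j-p_{\iota(w)}\big).\tag{7}$$
When $N\le C^d$, the height $a$ is bounded below by a constant.

We also use *resampling*. A population algorithm can be run on $n$ records drawn with replacement from $D$. Its empirical risk on $D$ then equals its population risk under the uniform law on $D$, and its budget is unchanged.

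It suffices to prove each term of the lower bound separately.

### C.2. The term $\Psi$

Fix $m\in[1,\min\{n,T\}]$, and put
$$N=\lceil3200T/m\rceil,\qquad q=\lfloor m/200\rfloor,\qquad b=\lceil n/(2\sqrt m)\rceil.$$
View $D$ as an $n\times N$ matrix. Under the null law, the columns are independent and uniform among vectors with $\lfloor n/2\rfloor$ ones. Under the $j$-th alternative, column $j$ has $b$ more ones.

Let $E_j$ be the event that at most $q$ entries of column $j$ are read and the output has $\iota\ne j$. Under the null law, the expected number of columns with more than $q$ entries read is at most $T/(q+1)\le N/16$. So some $j$ has $\Pr_0(E_j)\ge7/8$.

Successive new entries of column $j$ are draws without replacement. The event $E_j$ is determined by the first $q$ draws and by randomness that has the same law in both cases. If $q\ge1$, then $n\ge200$. At each of these draws, the conditional probability of a one lies in $[\frac14,\frac34]$ under the null law. Under the alternative it is larger by at most $b/(n-q)\le2/\sqrt m$.

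For Bernoulli laws, $\mathrm{KL}(p'\|p)\le(p'-p)^2/(p(1-p))$. The total divergence is thus at most $22q/m\le0.11$, and it is zero if $q=0$. Pinsker's inequality gives $\Pr_j(E_j)\ge7/8-1/4>1/2$.

By (7), the risk is at least $ab/(2n)\ge c\,(m/T)^{2/d}/\sqrt m$. Maximizing over $m$ gives $c\Psi$. Privacy was not used, so resampling gives the same bound for the population risk.

### C.3. The term $d/(n\epsilon)$

Put $N=3\cdot10^{6d}$, $g=\min\{n,\lfloor1/\epsilon\rfloor\}$ and $k=\min\{d,\lfloor n/g\rfloor\}$. Draw $x_1,\dots,x_k\in\{0,1\}^N$ with independent $\mathrm{Bernoulli}(10^{-6})$ entries. Let $D$ contain $g$ copies of each, padded with zero vectors. With probability at least $1-e^{-3}$, some coordinate equals one in every $x_t$. Hence $\mathbb E\max_jp_j\ge0.95\,kg/n$.

Run the algorithm on $D$, or on its resample in the population case, and let $I$ be the index of the output. Fix $t$. If the copies of $x_t$ are replaced by zeros, the output becomes independent of $x_t$. It then selects a one of $x_t$ with probability $10^{-6}$.

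This replacement changes $g$ input records, or a $\mathrm{Binomial}(n,g/n)$ number under resampling. The number is at most $10g$ with probability at least $0.9$. Conditioning on the resampled indices and applying group privacy,
$$\Pr(x_{t,I}=1)\le0.1+e^{10}(10^{-6}+10g\delta)\le0.35.$$
By (7), the average risk is at least $0.6\,akg/n\ge c\min\{1,d/(n\epsilon)\}$.

### C.4. The term $\sqrt{d/n}$

Put $N=16^d$ and $\gamma=\frac14\min\{1,\sqrt{d/n}\}$. Under $\mathcal P_j$, the bits are independent and fair, except that bit $j$ has mean $\frac12+\gamma$. The divergence of $\mathcal P_j$ from the uniform law is at most $4\gamma^2$.

For uniform $j$, the mutual information between $j$ and the sample is therefore at most $4n\gamma^2\le d/4$. By Fano's inequality, the output has $\iota=j$ with probability at most $(d/4+\ln2)/(d\ln16)<1/2$. By (7), the population risk is at least $a\gamma/2$.

Combining the three bounds and undoing the rescaling completes the proof. ∎
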